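# The Distance to Nonexistence of Optimal Points Via Improvement Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Chicco and Rossi provides a weak Pareto point in every closed set whose distance from the positive orthant is smaller than its asymptotic distance. We determine what this gap measures, for open convex improvement cones in $\mathbb R^n$, $n\ge2$. If the cone is polyhedral, the Hausdorff distance from an unbounded closed set to the closed sets without optimal points is exactly half the supremum of the gaps of its translates. For every other such cone, this distance can be infinite while the supremum is 1. We then perturb a continuous objective on an unbounded closed domain of dimension $\nu$. For the orthant, the uniform distance to the unsolvable continuous problems lies between $1/2$ and $\sqrt k/(1+\sqrt k)$ times the gap, where $k=\min\{n,\nu+1\}$. Both constants are attained on every such domain. With a modified gap we obtain sharp constants for all the cones considered. With four criteria the exact distance is not computable, and for a circular cone no algorithm can even tell the two extreme cases apart.

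**Keywords** Vector optimization · Improvement sets · Radius of solvability · Covering dimension · Undecidability

**Mathematics Subject Classification** 90C29 · 90C31 · 54F45

## 1 Introduction

A multicriteria problem with an unbounded feasible set may have no optimal point. Even when it has one, an arbitrarily small error in the data may remove all of them. One would therefore like an existence theorem to say how large an error can be tolerated.

Optimality with respect to an improvement set was introduced in [1]. Chicco and Rossi [2, Theorem 4.4] proved that a nonempty closed set $A\subset\mathbb R^n$ has an optimal point for $E=E_+:=\mathbb R^n_{++}$ whenever

$$d(A,E)<\liminf_{r\to+\infty} d\big(A\setminus B(0,r),\,E\setminus B(0,r)\big). \tag{1}$$

They also showed that (1) is not necessary, and that nothing can be concluded from equality [2, Remark 4.5]. Here we ask how much information the difference between the two sides of (1) carries.

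Other existence criteria use compact sections [3], conditions at infinity [4,5], or a positive margin between the improvement set and the origin [6]. Sufficient conditions for stability under linear perturbations are given in [7]. The distance to ill-posedness or unsolvability has been studied in linear optimization [8,9], and a distance theorem for the conditioning of convex multiobjective problems appears in [10]. We know of no formula or sharp estimate for the distance to unsolvability of nonconvex vector problems under the perturbations considered below.

Let $E$ be an open convex cone which is an improvement set, and let $A$ be unbounded and closed. Write $\gamma(A)$ for the supremum, over all translates of $A$, of the right side of (1) minus the left side. We prove that existence persists under all small Hausdorff perturbations iff $\gamma(A)>0$. Thus, up to translation, (1) is the weakest condition that guarantees stable existence. Moreover, the distance to nonexistence equals $\gamma(A)/2$ for all such $A$ iff the closure of $E$ is polyhedral.

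Our main results concern continuous perturbations of a continuous objective. These cannot tear the image apart, and the topology of the domain enters the answer. We bound the distance to unsolvability on both sides by a modified gap, which is the original gap for polyhedral cones. The constants are best possible for each cone and each domain. For a circular cone in $\mathbb R^4$ and semialgebraic data, no algorithm can always narrow the resulting interval.

Some of the tools come from elsewhere. The ascending sequences of Sect. 2 are an order-theoretic analogue of the almost-geodesics that define Busemann points (see [11]). Lemma 4.1 is a classical fact on polyhedra (cf. [12]), and Lemma 4.4 is an argument of Knaster–Kuratowski–Mazurkiewicz type. The undecidability result rests on [13]. The idea of applying that theorem to a robustness radius is due to Franek and Krčál [14], who treated roots of systems of equations.

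Section 2 introduces the gaps and the radii. Section 3 proves the formulas and estimates, and Sect. 4 shows that they cannot be improved. Section 5 deals with undecidability. Sections 6 and 7 contain open questions and a summary.

## 2 Definitions and Preliminary Results

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $t^+=\max\{t,0\}$ and $\inf\emptyset=+\infty$. A set $E\subset\mathbb R^n$ is an *improvement set* iff $0\notin E$ and $E+\mathbb R^n_+\subset E$. The set of *$E$-optimal points* of $A$ is
$$O^E(A)=\{a\in A:(a+E)\cap A=\emptyset\}.$$

From now on $E$ is an *improvement cone*, by which we mean a nonempty open convex cone that is an improvement set. We fix a unit vector $e\in E$ and put
$$C=cl(E),\quad C^*=\{p:\langle p,c\rangle\ge0\ \ \forall c\in C\},\quad S=\{p\in C^*:|p|=1\},\quad \phi(v)=d(v,C).$$
Then $\emptyset\ne S\subset\mathbb R^n_+$, every $p\in S$ is positive on $E$, and $C+E=E$. The function $\phi$ is sublinear, and $\phi(v)=\max_{p\in S}(-\langle p,v\rangle)^+\le|v|$.

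**Definition 2.1** A *problem* is a continuous map $f:X\to\mathbb R^n$, where $X$ is an unbounded closed subset of a Euclidean space. It is *solvable* iff $O^E(f(X))\ne\emptyset$. Its *radius of solvability* is
$$R(f)=\inf\Big\{\sup_X|h| : h:X\to\mathbb R^n\text{ continuous},\ f+h\text{ not solvable}\Big\}.$$
For an unbounded closed set $A\subset\mathbb R^n$ we put
$$\rho(A)=\inf\{d_H(A,B): B\text{ nonempty and closed},\ O^E(B)=\emptyset\},$$
where $d_H$ is the Hausdorff distance.

We call $f$ *proper* iff $|f(x)|\to\infty$ as $|x|\to\infty$. In that case $(f+h)(X)$ is closed for every bounded continuous $h$, so
$$\rho(f(X))\le R(f). \tag{2}$$

**Definition 2.2** A sequence $\zeta=(z_j)$ in $X$ is *escaping* iff $|z_j|\to\infty$. It is *ascending* for $f$ iff it is escaping and $\sup_{l>j}\phi(f(z_l)-f(z_j))\to0$ as $j\to\infty$.

**Lemma 2.1** *If $\zeta$ is ascending, the limit $\beta_\zeta(y)=\lim_j\phi(f(z_j)-y)$ exists and defines a finite convex function on $\mathbb R^n$. Moreover, $\beta_\zeta(f(z_j))\to0$, and for each $y$ there is $v$ with $|v|=\beta_\zeta(y)$ and $\beta_\zeta(y-v)=0$.*

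*Proof* Let $\varepsilon_j$ be the supremum in Definition 2.2. For $l>j$ we have $\phi(f(z_l)-y)\le\varepsilon_j+\phi(f(z_j)-y)$. Hence the upper limit is finite and does not exceed the lower limit. Convexity passes to the limit, and $\beta_\zeta(f(z_j))\le\varepsilon_j$. Finally, choose $v_j$ with $f(z_j)-y+v_j\in C$ and $|v_j|=\phi(f(z_j)-y)$, and let $v$ be a cluster point of $(v_j)$. □

**Definition 2.3** Let
$$\delta_f(y)=\liminf_{x\in X,\ |x|\to\infty}\phi(f(x)-y),\qquad \delta^*_f(y)=\inf\{\beta_\zeta(y):\zeta\text{ ascending}\}.$$
The *gap* and the *modified gap* of $f$ are
$$\gamma(f)=\sup_{x\in X}\delta_f(f(x)),\qquad\gamma^*(f)=\sup_{x\in X}\delta^*_f(f(x)).$$
When $f$ is the identity of $A$, we write $\delta_A$, $\gamma(A)$ and $\gamma^*(A)$.

Clearly $\delta_f\le\delta_f^*$. Each function $\beta$ among $\beta_\zeta,\delta_f,\delta_f^*$ satisfies
$$\beta(y)\le\beta(y')+\phi(y'-y), \tag{3}$$
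so it is either 1-Lipschitz or identically $+\infty$.

**Proposition 2.1** *The right side of (1) for the set $A-y$ is $\delta_A(y)$, and*
$$\gamma(A)=\sup_{y\in\mathbb R^n}\big[\delta_A(y)-d(A-y,E)\big].$$

*Proof* The first assertion holds because points of $E$ at bounded distance from an escaping sequence also escape. By (3), $\delta_A(y)\le\gamma(A)+\phi(a-y)$ for every $a\in A$, which gives one inequality. Taking $y\in A$ gives the other. □

**Proposition 2.2** *If $C$ is polyhedral, then $\delta_f=\delta_f^*$ and $\gamma(f)=\gamma^*(f)$.*

*Proof* Write $C=\{v:\langle p_i,v\rangle\ge0,\ i=1,\dots,N\}$ with $p_i\in S$. Suppose $\delta_f(y)<\infty$, and take an escaping sequence with $\phi(f(z_j)-y)\to\delta_f(y)$. The $N$ sequences $\langle p_i,f(z_j)\rangle$ are bounded below. Along a subsequence, each of them converges or increases to $+\infty$. Hence there are $\varepsilon_j\to0$ such that $f(z_l)-f(z_j)+\varepsilon_je\in C$ for $l>j$, and this subsequence is ascending. □

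Part (a) of the next lemma is the usual compact section argument [3].

**Lemma 2.2** *(a) If $f$ is not solvable, every $x\in X$ is the first term of an escaping sequence with $f(z_l)-f(z_j)\in C$ for $l>j$.*

*(b) If $\gamma(f)=0$, then $R(f)=0$.*

*Proof* (a) Fix $p\in S$. If a set $\{z\in X:f(z)-f(x)\in C\}$ were compact, a maximizer of $\langle p,f\rangle$ on it would give an optimal point. So all these closed sets are unbounded, and the sequence can be chosen recursively.

(b) For $\varepsilon>0$ let $g(x)=f(x)-\varepsilon e/(1+|x|)$. Given $x$, there is an escaping sequence with $f(z_j)-f(x)=c_j+o(1)$, where $c_j\in C$. Then
$$g(z_j)-g(x)=c_j+\frac{\varepsilon e}{1+|x|}+o(1)\in E$$
for large $j$. Thus $g$ is not solvable. □

We write $\dim X$ for the covering dimension and use three classical facts [15].

- **(D1)** If $\dim X\le\nu$, every open cover of $X$ has a locally finite closed refinement in which each point belongs to at most $\nu+1$ members.
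- **(D2)** If $\dim X\ge k-1\ge1$, there are compact sets $K_0\subset K\subset X$ and a continuous map from $K_0$ to the $(k-2)$-sphere with no continuous extension over $K$. This follows from the countable sum theorem and the characterization of dimension by maps into spheres.
- **(D3)** (Borsuk) For compact metric spaces $K_0\subset K$, the extendability over $K$ of a map from $K_0$ to a sphere depends only on its homotopy class.

## 3 Distance Gaps and the Radius of Solvability

A perturbation can work in two ways. It can lower the good points, and it can raise the points near infinity. The first theorem shows that these two operations do not interfere with each other.

**Theorem 3.1** *For every problem $f$,*
$$R(f)=\inf_h\ \sup_{x\in X}\ \max\big\{|h(x)|,\ \delta^*_f(f(x)+h(x))\big\}, \tag{4}$$
*where $h$ ranges over the continuous maps $X\to\mathbb R^n$.*

*Proof* Suppose $|h|\le r$ and $f+h$ is not solvable. Given $x$, apply Lemma 2.2(a) to $f+h$, and pass to a subsequence along which $h(z_j)$ converges. For $l>j$,
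$$\phi(f(z_l)-f(z_j))\le|h(z_l)-h(z_j)|,\qquad \phi\big(f(z_j)-f(x)-h(x)\big)\le|h(z_j)|\le r.$$
So this subsequence is ascending for $f$, and $\delta_f^*(f(x)+h(x))\le r$. This proves the inequality $\ge$ in (4).

Conversely, suppose the supremum in (4) equals $r<\infty$ for some $h$, and let $s>r$. The open sets $\{x:\beta_\zeta(f(x)+h(x))<s\}$ cover $X$. Choose a countable family $Z$ of ascending sequences whose sets still cover $X$. Let $D$ be a countable dense subset of $\{v:|v|<s\}$. List the elements of $Z\times D$ as $(\zeta_l,v_l)$, $l\ge1$, each infinitely often, and put $\varepsilon_l=s-\max\{r,|v_l|\}>0$.

By Lemma 2.1 we can choose a term $w_l$ of $\zeta_l$ such that $\beta_{\zeta_l}(f(w_l))<\varepsilon_l$ and $|w_{l+1}|>|w_l|+3$. The sets
$$W_l=\{x\in X:|x-w_l|<1,\ \beta_{\zeta_l}(f(x))<\varepsilon_l\}$$
are open in $X$, pairwise disjoint and locally finite. Take continuous functions $\chi_l:X\to[0,1]$ that vanish outside $W_l$ and equal 1 at $w_l$, and set
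$$g=h+\sum_l\chi_l\,(v_l-h).$$
Then $g$ is continuous, $|g|<s$ and $g(w_l)=v_l$. On $W_l$ we have
$$\beta_{\zeta_l}(f+g)<\varepsilon_l+\max\{r,|v_l|\}=s,$$
while $g=h$ outside $\bigcup_lW_l$.

Fix $x$ and let $y=f(x)+g(x)$. By the above, $\beta_\zeta(y)<s$ for some $\zeta\in Z$. Lemma 2.1 gives $v$ with $|v|<s$ and $\beta_\zeta(y-v)=0$. For $v'\in D$, let $l\to\infty$ through the indices with $(\zeta_l,v_l)=(\zeta,v')$. Then
$$\phi\big(f(w_l)+g(w_l)-y\big)\to\beta_\zeta(y-v')\le|v-v'|.$$
Since $D$ is dense, $\delta_{f+g}(y)=0$. Hence $\gamma(f+g)=0$, and Lemma 2.2(b) yields $R(f)\le s$. □

To estimate (4) we need the numbers
$$\theta_k=\min\Big\{\Big|\sum_{i=1}^k\mu_ip_i\Big| : p_i\in S,\ \mu_i\ge0,\ \sum_{i=1}^k\mu_i=1\Big\}.$$
They are nonincreasing in $k$, and $\theta_1=1$. Since $S\subset\mathbb R^n_+$, a vector $\sum\mu_ip_i$ has squared norm at least $\sum\mu_i^2$ and coordinate sum at least 1. Therefore
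$$\theta_k\ge\frac1{\sqrt{\min\{k,n\}}}, \tag{5}$$
and the coordinate vectors give equality when $E=E_+$.

**Lemma 3.1** *If $|u_i|\le(1+\theta_k)r$ for $i=1,\dots,k$, there is $v$ with $|v|\le r$ and $\phi(-u_i-v)\le r$ for all $i$.*

*Proof* Otherwise $(-u_1,\dots,-u_k)$ lies outside the closed convex set
$$Q=\{(c_i+b_i+v)_{i\le k}: c_i\in C,\ |b_i|\le r,\ |v|\le r\}.$$
By separation, there is $(q_1,\dots,q_k)$ whose infimum on $Q$ exceeds $-\sum\langle q_i,u_i\rangle$. This forces $q_i\in C^*$, and then
$$-\sum\langle q_i,u_i\rangle<-r\sum|q_i|-r\Big|\sum q_i\Big|\le-(1+\theta_k)r\sum|q_i|.$$
This contradicts the Cauchy–Schwarz inequality. □

**Theorem 3.2** *If $f:X\to\mathbb R^n$ is a problem and $\nu=\dim X$, then*
$$\frac{\gamma^*(f)}2\le R(f)\le\frac{\gamma^*(f)}{1+\theta_{\nu+1}}. \tag{6}$$
*In particular, for $E=E_+$ and $k=\min\{n,\nu+1\}$,*
$$\frac12\,\gamma(f)\le R(f)\le\frac{\sqrt k}{1+\sqrt k}\,\gamma(f).$$

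*Proof* The lower bound follows from (4), because $\delta_f^*(f(x))\le\delta_f^*(f(x)+h(x))+|h(x)|$.

For the upper bound, take $s>r$ with $\gamma^*(f)<(1+\theta_{\nu+1})r$. The open sets $\{x:\beta_\zeta(f(x))<(1+\theta_{\nu+1})r\}$ cover $X$. Let $(F_i)$ be a refinement as in (D1), and let $\beta_i$ be the function defining a member of the cover that contains $F_i$. For $|v|\le r$ put
$$V_v=X\setminus\bigcup_i\{x\in F_i:\beta_i(f(x)+v)\ge s\}.$$
These sets are open, by local finiteness.

They also cover $X$. Fix $x$. For each of the at most $\nu+1$ indices with $x\in F_i$, Lemma 2.1 gives $u_i$ with $|u_i|<(1+\theta_{\nu+1})r$ and $\beta_i(f(x)-u_i)=0$. With $v$ from Lemma 3.1, inequality (3) gives
$$\beta_i(f(x)+v)\le\phi(-u_i-v)\le r,$$
so $x\in V_v$.

Let $(\chi_v)$ be a locally finite partition of unity subordinate to $(V_v)$, and put $h=\sum_v\chi_v\,v$. Then $|h|\le r$. By convexity of $\beta_i$, we have $\beta_i(f+h)<s$ on $F_i$. Hence $R(f)\le s$ by (4), which proves (6). The last assertion follows from Proposition 2.2 and the case of equality in (5). □

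**Theorem 3.3** *For every unbounded closed set $A\subset\mathbb R^n$ we have $\rho(A)=\gamma^*(A)/2$. If $C$ is polyhedral, then $\rho(A)=\gamma(A)/2$.*

*Proof* Let $B$ be closed, with $d_H(A,B)<r$ and $O^E(B)=\emptyset$. Given $a\in A$, choose $b\in B$ with $|a-b|<r$. Let $(b_j)$ be a sequence in $B$ starting at $b$, as in Lemma 2.2(a), and choose $a_j\in A$ with $|a_j-b_j|<r$. Along a subsequence on which $a_j-b_j$ converges, $(a_j)$ is ascending, and $\phi(a_j-a)<2r$. Thus $\gamma^*(A)\le2r$, and so $\gamma^*(A)\le 2\rho(A)$.

For the converse, each nonempty compact set $\{a\in A:j\le|a|\le j+1\}$, $j=0,1,\dots$, is a continuous image of a Cantor set placed in $[2j,2j+1]$. Together these maps form a proper problem $f:X\to\mathbb R^n$ with $f(X)=A$ and $\dim X=0$. A sequence escapes in $X$ iff its image escapes in $A$, so $\gamma^*(f)=\gamma^*(A)$. By (2) and (6), $\rho(A)\le R(f)=\gamma^*(A)/2$. The polyhedral case follows from Proposition 2.2. □

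**Corollary 3.1** *For every improvement cone and every unbounded closed set $A$, we have $\rho(A)>0$ iff some translate of $A$ satisfies (1).*

*Proof* By Proposition 2.1, the second condition means $\gamma(A)>0$. In that case $\rho(A)\ge\gamma(A)/2>0$. If $\gamma(A)=0$, then $\rho(A)=0$ by Lemma 2.2(b) and (2). □

*Remark 3.1* Let $n=2$ and $E=E_+$.

(i) For the set $A=\{y:y_2\le1+y_1^2\exp(-|y_1|)\}$ of [2, Remark 4.4], we have $\delta_A(y)=(y_2-1)^+$. Hence $\rho(A)=2\exp(-2)$.

(ii) The set $A=\{y:y_2\le\max\{-y_1-2,-1\}\}$ is used in [2, Remark 4.5] to show that (1) is not necessary. Here $\delta_A(y)=(y_2+1)^+$, so suitable translates do satisfy (1), and in fact $\rho(A)=+\infty$.

(iii) The half-plane $\{y:y_2\le0\}$ has optimal points, but its radius is 0.

## 4 Sharpness of the Estimates

We first show that polyhedrality cannot be weakened in the second part of Theorem 3.3, even at the price of a larger constant. We include a proof of the following known fact.

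**Lemma 4.1** *Let $T\subset\mathbb R^n$ be a closed convex cone such that $T+\mathbb Ru$ is closed for every $u\in T$. Then $T$ is polyhedral.*

*Proof* We use induction on the codimension of $\Lambda=T\cap(-T)$. The case $T=\Lambda$ is trivial. For $u\in T\setminus\Lambda$, the closed cone $T_u=T+\mathbb Ru$ has a larger lineality space. It inherits the hypothesis, since $T_u+\mathbb R(c+tu)=T+\mathbb R(c+u)$ for $c\in T$ and $t\in\mathbb R$. So $T_u$ is polyhedral.

As $T_u=\mathbb R_+(T-u)$, it is generated by finitely many vectors of $T-u$. The convex hull of these vectors and 0 lies in $T-u$ and is a neighbourhood of 0 in $T_u$. Hence $T$ agrees with $u+T_u$ near $u$. A compact base of the pointed cone $T\cap\Lambda^\perp$ is therefore locally polyhedral, and so it has finitely many extreme points. □

**Theorem 4.1** *If $C$ is not polyhedral, there is an unbounded closed set $A$ with $\gamma(A)=1$ and $\rho(A)=+\infty$.*

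*Proof* By Lemma 4.1 there are $u\in C\setminus\{0\}$ and $w\in cl(C+\mathbb Ru)\setminus(C+\mathbb Ru)$. The function $\eta(t)=\phi(w+tu)$ is positive and nonincreasing, and it tends to 0 as $t\to+\infty$. Put
$$s_j=1/\eta(j),\qquad a_j=s_j(w+ju),\qquad A=\{a_j:j\ge1\}.$$
Since $|a_j|\to\infty$, the set $A$ is closed. For $l>j$,
$$a_l-a_j=(s_l-s_j)(w+lu)+s_j(l-j)u, \tag{7}$$
so $\phi(a_l-a_j)\le(s_l-s_j)\eta(l)\le1$.

Choose $p_l\in S$ with $\langle p_l,w+lu\rangle=-\eta(l)$. For fixed $t<l$, the inequality $\langle p_l,w+tu\rangle\ge-\eta(t)$ gives
$$0\le(l-t)\langle p_l,u\rangle\le\eta(t).$$
Letting first $l$ and then $t$ tend to infinity, we obtain $l\langle p_l,u\rangle\to0$. By (7), for fixed $j$,
$$\phi(a_l-a_j)\ge-\langle p_l,a_l-a_j\rangle=1-s_j\eta(l)-s_j(l-j)\langle p_l,u\rangle\to1.$$
Thus $\delta_A=1$ on $A$, and $\gamma(A)=1$. An ascending sequence $\zeta$ would give $\delta_A(z_j)\le\beta_\zeta(z_j)\to0$, so there is none. Hence $\gamma^*(A)=+\infty$, and Theorem 3.3 applies. □

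We now turn to the constants in (6). For a nonempty compact set $P\subset S\cap bd(C^*)$ let
$$m(y)=\min_{p\in P}\langle p,y\rangle,\qquad M=\{y:m(y)=0\}.$$
Note that $m(e)>0$. For each $y\in M$ choose $p_y\in P$ with $\langle p_y,y\rangle=0$. Since $p_y\in bd(C^*)$, there is a unit vector $u_y\in C$ orthogonal to $p_y$. The ray $y+\mathbb R_+u_y$ then lies in $M$.

**Definition 4.1** A problem $f$ is a *model* for $P$ iff:

(a) $m\circ f$ has maximum 1 and is nonpositive outside a bounded set;

(b) for each $y$ in a dense subset of $M$, there is an escaping sequence with $f(z_j)=y+t_ju_y$, where $0\le t_1\le t_2\le\cdots$.

**Lemma 4.2** *If $f$ is a model, then $\gamma(f)=\gamma^*(f)=1$ and*
$$R(f)=\inf_h\ \sup_X\ \max\{|h|,\ m(f+h)\}. \tag{8}$$

*Proof* By (a) and (4), it suffices to prove $\delta_f=\delta_f^*=m^+$. We have $\phi(v-y)\ge m(y)-m(v)$, so (a) gives $\delta_f\ge m^+$.

The sequences in (b) are ascending. Thus $\delta_f^*$ vanishes on a dense subset of $M$, and hence on $M$. If $m(y)\le0$, then $y+te\in M$ for some $t\ge0$, and (3) gives $\delta_f^*(y)=0$. If $m(y)=\langle p,y\rangle>0$ with $p\in P$, then $m(y-m(y)p)\le0$. Hence $\delta_f^*(y)\le m(y)$. □

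**Lemma 4.3** *Let $X$ be unbounded and closed, and let $K\subset X$ be nonempty and compact. Every continuous map $f_0:K\to\{y:m(y)=1\}$ extends to a proper model on $X$.*

*Proof* By Tietze's theorem, $f_0$ has a continuous extension $f_1$ which equals $-|x|e$ for $|x|\ge r_0$, where $r_0>\max_K|x|$. Subtracting $(m(f_1)-1)^+e/m(e)$, we may also assume $m(f_1)\le1$.

Let $(y_l)$ list a countable dense subset of $M$, each point infinitely often. Choose increasing numbers $t_l\ge0$ such that $b_l=y_l+t_lu_{y_l}$ satisfies $|b_l|\ge l$. Take $w_l\in X$ with $|w_1|>r_0+1$ and $|w_{l+1}|>|w_l|+3$. Where $\tau:=|x-w_l|<1$, put
$$f(x)=(1-\tau)b_l-\tau|x|e.$$
Elsewhere put $f=f_1$. This map is continuous, and it satisfies (b) because $f(w_l)=b_l$. On the $l$-th ball,
$$\langle p_{y_l},f(x)\rangle\le-m(e)\,\tau|x|\le0,$$
which proves (a). On the same ball, $|f(x)|\ge m(e)\tau|x|$ and $|f(x)|\ge(1-\tau)l-\tau|x|$. Consequently
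$$\big(1+2/m(e)\big)|f(x)|\ge(1-\tau)l+\tau|x|\ge\min\{l,|x|\},$$
so $f$ is proper. □

Let $\Delta=\{\mu\in\mathbb R^k_+:\sum\mu_i=1\}$, where $k\ge2$. Its relative boundary $\partial\Delta$ is a $(k-2)$-sphere.

**Lemma 4.4** *Let $f$ be a model for $P=\{p_1,\dots,p_k\}$, and let $K_0\subset K\subset X$ be compact. Let $\omega:K_0\to\partial\Delta$ be a continuous map with no continuous extension $K\to\partial\Delta$. Assume that $m(f)=1$ on $K$, and that $\langle p_i,f(x)\rangle\ge2$ whenever $x\in K_0$ and $\omega_i(x)=0$. Then $R(f)\ge1/(1+|q|)$ for every $q\in\operatorname{conv}P$.*

*Proof* We may assume $R(f)<1$. Let $R(f)<r<1$. By (8) there is a continuous $h$ with $|h|<r$ and $m(f+h)<r$. The functions $(r-\langle p_i,f+h\rangle)^+$ have no common zero. Dividing them by their sum, we obtain a continuous map $\lambda:K\to\Delta$.

If $x\in K_0$ and $\omega_i(x)=0$, then $\lambda_i(x)=0$, because $2-r>r$. So the segment from $\omega(x)$ to $\lambda(x)$ lies in $\partial\Delta$. If $\lambda(K)$ were contained in $\partial\Delta$, then $\omega$ would extend, by (D3).

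Hence there is $x\in K$ at which all the $\lambda_i$ are positive. At this point $\langle p_i,h(x)\rangle<r-1$ for every $i$. Averaging gives
$$-|q|r\le\langle q,h(x)\rangle<r-1,$$
that is, $r>1/(1+|q|)$. Now let $r$ decrease to $R(f)$. □

**Theorem 4.2** *Let $E$ be any improvement cone, and let $X$ be any unbounded closed subset of a Euclidean space, with $\nu=\dim X$. There are proper problems $f,g:X\to\mathbb R^n$, whose gaps and modified gaps all equal 1, such that*
$$R(g)=\frac12,\qquad R(f)=\frac1{1+\theta_{\nu+1}}.$$

*Proof* The unit sphere is connected, and $S$ is a nonempty proper closed subset of it. So there is $p\in S\cap bd(C^*)$. Apply Lemma 4.3 with $P=\{p\}$, $K$ a single point and $f_0=p$, and call the resulting model $g$. The choice $h=-p/2$ in (8) gives $R(g)\le1/2$. Equality follows from (6).

Let $k$ be the least integer with $\theta_k=\theta_{\nu+1}$. If $k=1$, take $f=g$. Otherwise let $q=\sum_{i\le k}\mu_ip_i$ attain the minimum that defines $\theta_k$. We need two properties of the $p_i$.

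First, they are linearly independent. By the minimality of $k$ and Carathéodory's theorem, all $\mu_i$ are positive and the $p_i$ are affinely independent. The point $q$ has least norm in their convex hull and lies in its relative interior. Thus $\langle q,p_i\rangle=|q|^2>0$ for all $i$, and linear independence follows.

Second, they lie in $bd(C^*)$. Put $q_i=\sum_{j\ne i}\mu_jp_j\ne0$. The vector $p_i$ minimizes $\langle\cdot,q_i\rangle$ on $S$. If it were interior to $C^*$, it would be a local minimizer on the unit sphere, and hence equal to $-q_i/|q_i|$. This is impossible, since $p_i,q_i\in\mathbb R^n_+$.

Let $P=\{p_1,\dots,p_k\}$. As $\nu\ge k-1$, (D2) provides compact sets $K_0\subset K\subset X$ and a map $\omega:K_0\to\partial\Delta$ which does not extend to a map $K\to\partial\Delta$. Since $\Delta$ is compact and convex, $\omega$ does extend to a continuous map $\psi:K\to\Delta$. By linear independence, there is a continuous $f_0:K\to\mathbb R^n$ with
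$$\langle p_i,f_0(x)\rangle=1+k\big(\max_j\psi_j(x)-\psi_i(x)\big),\qquad i=1,\dots,k.$$
Then $m(f_0)=1$, and $\langle p_i,f_0(x)\rangle\ge2$ whenever $\psi_i(x)=0$. Extend $f_0$ to a proper model $f$ by Lemma 4.3. Lemma 4.4 gives $R(f)\ge1/(1+\theta_{\nu+1})$, and (6) gives equality. □

*Example 4.1* Let $n=2$ and $E=E_+$. Let $K$ be the broken line from $(1,2)$ through $(1,1)$ to $(2,1)$, and let $A=bd(\mathbb R^2_+)\cup K$. The identity $f$ of $A$ is a model for the two coordinate vectors, so $\rho(A)=1/2$. Lemma 4.4, with $K_0$ the two endpoints of $K$, together with (6), gives $R(f)=2-\sqrt2>1/2$. The difference arises because a Hausdorff perturbation may break $K$ at its corner, whereas a continuous one may not.

## 5 An Undecidable Situation in the Case $n=4$

When the cone and the data are semialgebraic over $\mathbb Q$, the gap is defined by a first-order formula over the reals. It can therefore be computed by quantifier elimination. For polyhedral cones the same is then true of $\rho(A)$. One might hope to replace (6) by an equally effective formula for $R(f)$. We show that this is impossible.

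In this section $\Delta$ is the standard simplex of $\mathbb R^4$, so that $\partial\Delta$ is a 2-sphere. We use the following result.

**Theorem 5.1** ([13, Theorem 1.1(a)]; see also [14, Theorem 2.2]) *No algorithm decides, given finite simplicial complexes $L_0\subset L$ with $\dim L=4$ and a simplicial map $\omega:L_0\to\partial\Delta$, whether $\omega$ has a continuous extension $L\to\partial\Delta$.*

Besides $E_+$, we consider the circular improvement cone
$$E_c=\{y\in\mathbb R^4:y_1+y_2+y_3+y_4>|y|\}.$$
It has axis $e=\frac12(1,1,1,1)$ and half-angle $\pi/3$. Its dual cone has half-angle $\pi/6$, so $\theta_k=\sqrt3/2$ for all $k\ge2$. When $\gamma^*(f)=1$ and $\dim X\ge1$, estimate (6) therefore reads
$$1/2\le R(f)\le4-2\sqrt3. \tag{9}$$

**Theorem 5.2** *Consider proper problems $f:X\to\mathbb R^4$ with $\dim X\le4$ and $\gamma(f)=\gamma^*(f)=1$.*

*(i) For $E=E_+$ and rational piecewise linear data, no algorithm distinguishes the problems with $R(f)\le(3-\sqrt3)/2$ from those with $R(f)=2/3$.*

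*(ii) For $E=E_c$ and data semialgebraic over $\mathbb Q$, no algorithm distinguishes the problems with $R(f)=1/2$ from those with $R(f)=4-2\sqrt3$.*

*Proof* Take an instance of Theorem 5.1, realized with rational vertices. Deleting the open 4-simplices of $L_0$ from both complexes does not affect extendability, so we may assume $\dim L_0\le3$. Put
$$K=(L\times\{0\})\cup(L_0\times[0,1]),\qquad K_0=L_0\times\{1\},$$
and regard $\omega$ also as a map on $K_0$. By (D3), it extends over $K$ iff the original map extends over $L$.

In each case we choose a set $P$, and let $X$ be the disjoint union of $K$ and the corresponding set $M$. We let $f$ be the identity on $M$, and define it on $K$ so that $m(f)=1$. This gives a proper model with $\dim X\le4$, and its gaps equal 1 by Lemma 4.2.

(i) Let $P$ consist of the four coordinate vectors, so that $m(y)=\min_iy_i$. Put $f=(1,1,1,1)$ on $L\times\{0\}$, and
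$$f_i(x,t)=1+\min\big\{t,\ 4\big(\max_j\omega_j(x)-\omega_i(x)\big)\big\}\quad\text{on }L_0\times[0,1].$$
If $\omega$ does not extend, Lemma 4.4 with $q=\frac14(1,1,1,1)$ gives $R(f)\ge2/3$. Equality follows from Theorem 3.2.

Suppose instead that $\bar\omega:L\to\partial\Delta$ is an extension, and let $r=(3-\sqrt3)/2$. Define $h=0$ on $M$ and
$$h(x,t)=-(1-r)\,\bar\omega(x)\big/\max_j\bar\omega_j(x)\quad\text{on }K.$$
At most three coordinates of $h$ are nonzero, so $|h|\le\sqrt3(1-r)=r$. For an index $i$ that maximizes $\bar\omega_i(x)$, we have $f_i+h_i=r$. Hence $R(f)\le r$ by (8).

(ii) Let $y^\perp$ be the component of $y$ orthogonal to $e$, and let $\Sigma$ be the unit sphere of $e^\perp$. Take
$$P=\Big\{\tfrac{\sqrt3}2e+\tfrac12\sigma:\sigma\in\Sigma\Big\},\qquad\text{so that}\qquad m(y)=\tfrac{\sqrt3}2\langle y,e\rangle-\tfrac12|y^\perp|.$$
The map $\mu\mapsto\mu^\perp/|\mu^\perp|$ is a homeomorphism from $\partial\Delta$ onto $\Sigma$. Let $\sigma:L_0\to\Sigma$ be its composition with $\omega$. On $K$ define
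$$f(x,t)=\frac{2+t}{\sqrt3}\,e-t\sigma(x),$$
where the last term is read as 0 when $t=0$. Then $m(f)=1$ on $K$.

Suppose $\sigma$ has an extension $\bar\sigma:L\to\Sigma$. The vector $p(x)=\frac{\sqrt3}2e+\frac12\bar\sigma(x)$ belongs to $P$, and $\langle p(x),f(x,t)\rangle=1$. Taking $h=-p/2$ on $K$ and $h=0$ on $M$ in (8), we get $R(f)\le1/2$. By (9), equality holds.

Conversely, suppose $R(f)<r<4-2\sqrt3$. By (8) there is a continuous $h$ with $|h|<r$ and $m(f+h)<r$. If $(f+h)^\perp$ vanished at a point of $K$, at that point we would have
$$m(f+h)=\tfrac{\sqrt3}2\langle f+h,e\rangle\ge1-\tfrac{\sqrt3}2r>r,$$
a contradiction. So normalizing $-(f+h)^\perp$ gives a continuous map $K\to\Sigma$. On $K_0$ we have $-(f+h)^\perp=\sigma-h^\perp$ with $|h^\perp|<1$, so the normalized map is homotopic to $\sigma$ there. By (D3), $\sigma$ extends. Hence, if $\omega$ does not extend, then $R(f)=4-2\sqrt3$ by (9).

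Both constructions are effective. An algorithm as in (i) or (ii) would therefore contradict Theorem 5.1. □

*Remark 5.1* A proper subinterval of the interval in (9) omits one of its endpoints. So for $E_c$ no algorithm can return, for every problem in the class of Theorem 5.2(ii), a proper subinterval containing $R(f)$.

## 6 Perspectives

For the orthant, Theorem 5.2(i) excludes arbitrarily accurate computation of $R(f)$ but leaves room for algorithms that improve on Theorem 3.2. We do not know the best computable approximation factor. Nor do we know whether the radius of a piecewise linear problem with three criteria is computable.

Our proofs use the transitivity of the order and the compactness of Euclidean balls. Nonconvex improvement sets and infinite dimensional criterion spaces would need other arguments.

## 7 Conclusions

For open convex improvement cones in $\mathbb R^n$, $n\ge2$, the distance condition of [2] characterizes, up to translation, the unbounded closed sets for which existence of optimal points is stable. Half the gap is the exact Hausdorff radius for all such sets precisely when the closure of the cone is polyhedral. Half the modified gap is the exact radius for every such cone.

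For continuous perturbations of the objective, the modified gap determines the radius up to constants that depend on the cone and on the dimension of the domain. These constants are attained on every unbounded closed domain. For a circular cone with four criteria, no algorithm can distinguish the two extreme cases.
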